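# Cutting Paths: A Short Proof that Boundedness of UCRPQs over Simple Regular Expressions is $\Pi_2^p$-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A union of conjunctive regular path queries (UCRPQ) is bounded if some union of conjunctive queries is equivalent to it. Figueira, Krishna, Mishra and Padmanabha (2024) showed that boundedness is $\Pi_2^p$-complete when each atom is either the star of a word or a star-free expression with binary powers of words.

We give a short, self-contained proof of their theorem. The upper bound comes from one lemma: such a query is bounded exactly when its expansions still satisfy it after their long starred paths are cut. The lower bound is a direct reduction from $\forall\exists$-3SAT, using only atoms $a$ and $a^*$.

We also recover the recursion-free rewriting of a bounded query. Its size is linear if its one new exponent is written once, and at most quadratic if each copy of the exponent is counted. In the second measure we show that a quadratic size can be unavoidable.

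## 1 Introduction

Conjunctive regular path queries (CRPQs) and their unions (UCRPQs) search a labelled graph for vertices joined by paths from prescribed regular languages. Their only source of recursion is the Kleene star. The *boundedness problem* asks whether a given query can do without it.

Barceló, Figueira and Romero (2019) proved that the general problem is ExpSpace-complete. Other static analysis tasks become easier when stars are restricted, among them containment (Figueira et al. 2020) and semantic tree-width (Figueira and Morvan 2023). Figueira, Krishna, Mishra and Padmanabha (2024), henceforth FKMP, showed that boundedness does too. It is $\Pi_2^p$-complete when each atom carries either $w^*$, for a word $w$, or a star-free expression that may use powers $w^k$ and $w^{\le k}$ with $k$ in binary.

Theirs is the only proof we know of. It first bounds the number of iterations in a rewriting. This step takes minimal expansions, colours a homomorphic image with three colours, shifts the image along paths, and counts coloured and uncoloured intervals. A second argument bounds the size of a counterexample. The resulting algorithm relies on theorems about Parikh images (Kopczyński and To 2010) and one-counter automata (Haase et al. 2009). The lower bound adapts a containment reduction of Figueira et al. (2020).

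**Contributions.** We replace the two bounding arguments by a single reduction to containment. For a query $q$ of size $n$, put $Z=4^n$ and let $\#$ be a fresh letter. Obtain $q^\#$ from $q$ by the substitution
$$w^*\ \longmapsto\ w^{\le Z}+w^Z\,\#\,w^Z .$$
We prove that **$q$ is bounded if and only if $q^\#\subseteq q$**. Once a path has been cut, its original length plays no role. We can therefore shorten the database and the match together, with no minimal expansions, no shifting and no count of gaps.

The containment test then needs only Euler's theorem on directed circuits, and the lower bound needs only the hardness of $\forall\exists$-3SAT. We also determine in which sense the rewriting has linear size (Theorem 3 and Proposition 4).

Several ingredients come from earlier work.

- From FKMP we keep the form of the rewriting, pumping by the product of the lengths of the starred words, and the product graph of Section 4. The tail gadget and the long cycles of Section 6 are also theirs.
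- Figueira et al. (2020, arXiv version, Theorems 4 and 10) replace a long path by a prefix, a fresh letter and a suffix in their containment algorithms. Figueira and Morvan (2023, §6) also shorten and lengthen paths in expansions. Here the cut is used to characterize boundedness itself.

**Organization.** Section 2 fixes the notation and Section 3 states the results. Section 4 gives the containment test. Sections 5 and 6 prove the upper and lower bounds. Section 7 treats the size of rewritings, and Section 8 concludes.

## 2 Preliminaries

A *database* is a finite directed graph whose edges are labelled by letters of a finite alphabet. Paths are directed, may be empty, and may repeat edges. A *homomorphism* between databases is a map on vertices that preserves labelled edges.

A *CRPQ* is a nonempty conjunction of *atoms* $x\xrightarrow{L}y$, where $L$ is a regular expression. A *UCRPQ* is a finite disjunction of CRPQs. As in FKMP, all variables are existentially quantified; free variables are treated in Section 8. The alphabet is part of the input.

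A *match* of $q$ in $G$ consists of a disjunct of $q$, a map $h$ from its variables to vertices, and, for each of its atoms $x\xrightarrow{L}y$, a path from $h(x)$ to $h(y)$ with label in $L$. The match *uses* the edges of these paths. We write $G\models q$ if a match exists. We write $q\subseteq q'$ if $G\models q$ always implies $G\models q'$, and $q\equiv q'$ if both containments hold.

A *conjunctive query* (CQ) is a database read as a query: it holds in $G$ when it has a homomorphism to $G$. A query is *bounded* if it is equivalent to a finite disjunction of CQs. BOUNDEDNESS is the problem of deciding this.

**Expansions.** To form an *expansion* of $q$, choose a disjunct and, for each atom $x\xrightarrow{L}y$ in it, a word of $L$. Replace the atom by a path from $x$ to $y$ with that label and fresh inner vertices, identifying $x$ and $y$ if the word is empty.

The following facts are standard; for the second, compare Barceló, Figueira and Romero (2019, Proposition 3).

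**Lemma 1 (Folklore).** *Let $q,q'$ be UCRPQs.*

1. *$G\models q$ iff some expansion of $q$ has a homomorphism to $G$. Hence homomorphisms preserve satisfaction, and $q\subseteq q'$ iff every expansion of $q$ satisfies $q'$.*
2. *If $q$ is bounded, there is an $m$ such that every database satisfying $q$ has a match of $q$ that uses fewer than $m$ distinct edges.*

*Proof.* A match is the same thing as a homomorphism from an expansion, which gives (1). For (2), let $m$ exceed the number of edges of every CQ in a finite disjunction equivalent to $q$. If $G\models q$, one of these CQs maps to $G$. Its image has fewer than $m$ edges and satisfies $q$. ∎

## 3 Main Results

We use the query classes and the size measure of FKMP. The class SSF of *succinct star-free expressions* is generated by union and concatenation from $\varepsilon$, letters, and powers $w^k$ and $w^{\le k}$. Here $w$ is a word, $k$ is written in binary, and $w^{\le k}$ denotes $\{w^0,\dots,w^k\}$.

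In a query of UCRPQ(SSF, $\mathbf w^*$), each atom is either *non-recursive*, with an SSF expression, or *recursive*, with an expression $w^*$. Queries of UCRPQ(SSF) have only non-recursive atoms. The class CRPQ($\mathbf a,\mathbf a^*$) consists of the CRPQs whose expressions are letters or stars of letters.

The *size* of an expression counts its symbols, where $w^k$ and $w^{\le k}$ count $|w|+\lceil\log_2k\rceil$ and $w^*$ counts $|w|$. The size of a query is the total size of its atoms' expressions. Powers and stars with $w=\varepsilon$ or $k=0$ are written as $\varepsilon$, so every atom has size at least $1$.

**Observation 2.** *Positive integers $s_1,\dots,s_r$ satisfy $\sum_i2^{s_i}\le2^{\sum_is_i}$. Hence, by induction on expressions, every word of an SSF expression of size $s$ has length at most $2^s$.*

Let $q(k)$ be the query obtained from $q$ by changing each $w^*$ to $w^{\le k}$. We prove the main theorem of FKMP (their Theorem 5) in the following form.

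**Theorem 3.** *BOUNDEDNESS is $\Pi_2^p$-complete for* UCRPQ(SSF, $\mathbf w^*$), *and it is $\Pi_2^p$-hard already for* CRPQ($\mathbf a,\mathbf a^*$).

*Every bounded $q\in$* UCRPQ(SSF, $\mathbf w^*$) *of size $n$ is equivalent to $q(16^n)\in$* UCRPQ(SSF), *which is computable in polynomial time. This query has size at most $5n$ if the new exponent is counted once, and at most $n+4n^2$ if it is counted at each occurrence.*

Theorem 5 of FKMP speaks of "linear size", while their abstract and introduction claim polynomial bounds. Their rewriting, like ours, repeats one binary exponent in all recursive atoms. If every copy is counted, as the definition of size literally requires, then the linear bound is false and the quadratic bound is optimal.

**Proposition 4.** *For every $n\ge1$ there is a bounded query in* UCRPQ(SSF, $\mathbf w^*$), *of size $4n+1$ and over three letters, such that every equivalent query in* UCRPQ(SSF) *has size at least $n^2$ when exponents are counted at each occurrence.*

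## 4 Containment and Succinct CQs

A *succinct CQ* is a set of variables together with atoms of the form $x\xrightarrow{w^k}y$, where $w\neq\varepsilon$ and $k\ge1$ is in binary. It describes a possibly exponential database, namely its unique expansion.

The next lemma is Theorem 11 of FKMP, and its path test is a special case of compressed membership for automata (Jeż 2012). We prove it directly, with the usual certificate for long paths in weighted graphs.

**Lemma 5.** *Given succinct CQs $\lambda'$ and $\lambda$, deciding whether there is a homomorphism from the database of $\lambda'$ to that of $\lambda$ is in NP.*

*Proof.* A vertex of $\lambda$ is either a variable or is specified by an atom and a binary offset. Guess an image $h(x)$ for each variable $x$ of $\lambda'$. For each atom $x\xrightarrow{v^k}y$ of $\lambda'$, we must certify that some path from $h(x)$ to $h(y)$ reads $v^k$.

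Call the variables of $\lambda$ and the guessed images *nodes*. They divide the atom paths of $\lambda$ into polynomially many *segments*, and every path between nodes is a sequence of segments.

Form a weighted directed multigraph $H$ on the pairs $(s,i)$, where $s$ is a node and $0\le i<|v|$. A segment of length $\ell$ from $s$ to $t$ gives an arc
$$(s,i)\longrightarrow\bigl(t,\ (i+\ell)\bmod|v|\bigr)$$
of weight $\ell$ whenever its label occurs at offset $i$ in $vvv\cdots$. If the segment lies in an atom $u^j$, both words have period $|u||v|$, so it suffices to compare their first $\min(\ell,|u||v|)$ letters. Thus $H$ can be built in polynomial time. The required path exists iff $H$ has a path of weight $k|v|$ from $(h(x),0)$ to $(h(y),0)$.

Guess in binary how often this path uses each arc; each number is at most $k|v|$. By Euler's theorem, a multiset of arcs can be ordered into a path from $r$ to $r'$ iff adding one arc from $r'$ to $r$ makes it weakly connected, with equal in-degree and out-degree at each vertex. These conditions and the total weight can be checked in polynomial time. ∎

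**Corollary 6.** *Containment between queries of* UCRPQ(SSF) *is in $\Pi_2^p$.*

*Proof.* An expansion is specified by a disjunct, a side of each union, and an exponent for each $w^{\le k}$. These choices take polynomially many bits and turn each expression into a product of powers. Insert variables between the factors and identify the endpoints of empty factors. This gives a succinct CQ describing the expansion.

By Lemma 1, $p\subseteq p'$ iff for every expansion of $p$ there is an expansion of $p'$ with a homomorphism to it. By Lemma 5, this is a $\Pi_2^p$ condition. ∎

## 5 Upper Bound

This section proves the following part of Theorem 3.

**Theorem 7.** *BOUNDEDNESS for* UCRPQ(SSF, $\mathbf w^*$) *is in $\Pi_2^p$. A bounded query $q$ of size $n$ in this class is equivalent to $q(16^n)$.*

Fix a query $q$ of size $n$ in the class, and put $Z=4^n$. Let $\#$ be a fresh letter. Define $q^\#\in$ UCRPQ(SSF) by changing each $w^*$ in $q$ to $w^{\le Z}+w^Z\#w^Z$.

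**Lemma 8.** *The following are equivalent:*

1. *$q$ is bounded;*
2. *$q^\#\subseteq q$;*
3. *$q^\#\subseteq q(Z^2)$;*
4. *$q\equiv q(Z^2)$.*

*Proof of Theorem 7.* The queries $q^\#$ and $q(Z^2)$ lie in UCRPQ(SSF) and are computable in polynomial time. So condition (3) can be tested in $\Pi_2^p$ by Corollary 6. Condition (4) gives the rewriting, as $Z^2=16^n$. ∎

The size bounds in Theorem 3 follow, since $\log_2 16^n=4n$ and $q$ has at most $n$ atoms.

### 5.1 Proof of Lemma 8

The main implication is from (1) to (2). A bounded query cannot need all of a very long path, so we may cut that path. We then shorten the two halves, one block at a time, without losing the match.

Let $P$ be the product of the lengths $|w|$ over all recursive atoms $w^*$ of $q$. Then $P\le2^n-1$, and so
$$(2^n+1)\,P\le Z.\tag{$*$}$$

Fix an expansion $\tau$ of $q^\#$. Its *cut paths* are the atom paths for which a word $w^Z\#w^Z$ was chosen. For $k\ge Z$, let $\tau_k$ be obtained by choosing $w^k\#w^k$ for each of them instead, so that $\tau_Z=\tau$. We call the two halves $w^k$ of such a path its *stubs*.

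**Claim 9.** *If $q$ is bounded, then $\tau_k\models q$ for all sufficiently large $k$.*

*Proof.* Take $m$ from Lemma 1(2), and let $k\ge\max(m,Z)$. Replace each cut path of $\tau$ by a path labelled $w^k$. The result is an expansion of $q$, so it has a match using fewer than $m$ edges. Each new path therefore has an unused edge. Delete one such edge from each.

What remains satisfies $q$, and it has a homomorphism to $\tau_k$. Send the part of each new path before the deleted edge to the beginning of the first stub. Send the part after it to the end of the second stub, and fix all other vertices. ∎

**Claim 10.** *If $k\ge Z$ and $\tau_{k+P}\models q$, then $\tau_k\models q$.*

*Proof.* Fix a match of $q$ in $\tau_{k+P}$. For each non-recursive atom, mark all edges of the path that matches it. For each recursive atom, mark the first and last edges of its path, if that path is nonempty. By Observation 2, an atom of size $s$ marks at most $2^s$ edges, and at most $2^n$ edges are marked in total.

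By $(*)$, each stub $w^{k+P}$ contains $2^n+1$ edge-disjoint subpaths labelled $w^P$. In each stub choose one with no marked edge, and call it a *block*. Contract every block to a single vertex, deleting its edges. This turns $\tau_{k+P}$ into $\tau_k$, and it turns each path of the match into a path between the images of its endpoints. It remains to check the labels.

The path of a non-recursive atom uses no edge of a block, so its label is unchanged.

The path of a recursive atom $u^*$ neither starts nor ends with an edge of a block. The inner vertices of a block have one incoming and one outgoing edge, so every passage through a block traverses all of it. The label therefore loses only factors $w^P$, whose lengths are multiples of $|u|$. Modulo $|u|$, this changes neither the total length nor the position of any remaining letter. So the label is still in $u^*$. ∎

*Proof of Lemma 8.*

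**(1) ⇒ (2).** Let $\tau$ be an expansion of $q^\#$. By Claim 9, $\tau_{Z+jP}\models q$ for some $j$. Applying Claim 10 $j$ times gives $\tau\models q$. Now use Lemma 1(1).

**(2) ⇒ (3).** Let $\tau$ be an expansion of $q^\#$. An atom of $q$ of size $s$ contributes at most $2Zs+2\le4Zs$ vertices, so $\tau$ has at most $4Zn\le Z^2$ vertices.

Take a match of $q$ in $\tau$. Suppose the path of a recursive atom reads $w^j$ with $j>Z^2$. Two of the vertices it reaches after whole copies of $w$ coincide, and we can delete the part between them. Repeating this gives a match of $q(Z^2)$.

**(3) ⇒ (4).** Clearly $q(Z^2)\subseteq q$. Conversely, take a match of $q$ in a database $G$. Form an expansion $\tau$ of $q^\#$ from the same disjunct. Choose $w^Z\#w^Z$ for each recursive atom whose path reads $w^j$ with $j>Z$. For every other atom, choose the word that its path reads.

Without its $\#$-edges, $\tau$ has a homomorphism to $G$. It follows the match, sending each pair of stubs to the first $Z$ and the last $Z$ copies of $w$ on the matching path; these may overlap. By (3), $\tau$ has a match of $q(Z^2)$, and this match uses no $\#$-edge. Hence $G\models q(Z^2)$.

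**(4) ⇒ (1).** The query $q(Z^2)$ is equivalent to the disjunction of its finitely many expansions. ∎

## 6 Lower Bound

**Theorem 11.** *BOUNDEDNESS for* CRPQ($\mathbf a,\mathbf a^*$), *with the alphabet part of the input, is $\Pi_2^p$-hard.*

It is $\Pi_2^p$-complete to decide the truth of $\Phi=\forall\bar x\,\exists\bar y\,\varphi$ with $\varphi$ in 3-CNF (Stockmeyer 1976; Wrathall 1976). We may assume that every variable occurs in a clause. Below, $z$ ranges over all variables of $\Phi$, and $x$ over the universal ones. The alphabet has letters $a$ and $b$, a letter for each variable, and a letter for each clause. Each symbol $\bullet$ denotes a fresh vertex or query variable.

Let $D$ be the database consisting of:

- two vertices $z_0,z_1$ for each variable $z$;
- a vertex $(C,\beta)$ for each clause $C$ and each of the at most seven assignments $\beta$ to its variables that satisfy it, with a loop labelled $C$ and an edge $(C,\beta)\xrightarrow{z}z_{\beta(z)}$ for each variable $z$ of $C$;
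- a path $\bullet\xrightarrow{a}x_0\xrightarrow{b}x_1\xrightarrow{b}\bullet\xrightarrow{a}\bullet$ for each universal variable $x$.

For an assignment $\alpha$ to the universal variables, obtain $D_\alpha$ from $D$ by adding, for each $x$, the edge
$$x_1\xrightarrow{a}\bullet\quad\text{if }\alpha(x)=0,\qquad\qquad\bullet\xrightarrow{a}x_1\quad\text{if }\alpha(x)=1.$$
This edge decides whether a path labelled $aba$ has $x_0$ or $x_1$ as its second vertex. The device is a form of the reasoning by cases familiar from description logics (compare Schaerf 1993).

The query $q_1$ has the edges of $D$ as its atoms, together with a *tail*
$$x_1\xleftarrow{a^*}\bullet\xrightarrow{a}\bullet$$
for each $x$. The query $q_2$ has new variables $\hat C$ and $\hat z$, and the atoms
$$\hat C\xrightarrow{C}\bullet\xrightarrow{C^*}\hat C,\qquad\hat C\xrightarrow{z}\hat z,\qquad\bullet\xrightarrow{a}\hat x\xrightarrow{b}\bullet\xrightarrow{a}\bullet$$
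for each clause $C$, each variable $z$ of $C$, and each universal variable $x$. The conjunction $q_1\wedge q_2$ lies in CRPQ($\mathbf a,\mathbf a^*$) and can be built in polynomial time.

**Claim 12.** *$q_1\equiv\bigvee_\alpha D_\alpha$. In particular, $q_1$ is bounded.*

*Proof.* It suffices to show that a tail holds at a vertex iff that vertex has an outgoing or an incoming $a$-edge. If $a^*$ is matched by the empty path, there is an outgoing edge, and otherwise there is an incoming one. Conversely, an outgoing edge gives a match with $a^*$ empty, and an incoming edge can match both atoms of the tail. ∎

**Claim 13.** *$D_\alpha\models q_2$ iff $\alpha$ extends to an assignment satisfying $\varphi$.*

*Proof.* The pattern $\bullet\xrightarrow{a}\hat x\xrightarrow{b}\bullet\xrightarrow{a}\bullet$ can be matched with $\hat x\mapsto x_0$ iff $x_1$ has an outgoing $a$-edge. It can be matched with $\hat x\mapsto x_1$ iff $x_1$ has an incoming $a$-edge. So, of these two images, it permits exactly $x_{\alpha(x)}$.

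The other atoms of $q_2$ hold exactly when each $\hat C$ is sent to some vertex $(C,\beta_C)$, and $\hat z$ is sent to $z_{\beta_C(z)}$ for each variable $z$ of $C$. Such maps correspond to choices of the $\beta_C$ that agree on shared variables, that is, to assignments satisfying $\varphi$. By the first paragraph, the map extends to a match iff the assignment extends $\alpha$. ∎

*Proof of Theorem 11.* We show that $\Phi$ is true iff $q_1\wedge q_2$ is bounded.

If $\Phi$ is true, the two claims give $q_1\subseteq q_2$. So $q_1\wedge q_2\equiv q_1$, which is bounded.

Conversely, suppose $q_1\wedge q_2$ is bounded, and take $m$ from Lemma 1(2). Let $\lambda$ be the expansion of $q_2$ that chooses $C^m$ for each $C^*$. For each clause $C$, the $C$-edges of $\lambda$ form a single cycle of length $m+1$.

Fix any $\alpha$. The disjoint union of $D_\alpha$ and $\lambda$ satisfies $q_1\wedge q_2$, so it has a match using fewer than $m$ edges. This match uses a nonempty closed path of $C$-edges through the image of each $\hat C$. In $\lambda$ such a path would use $m+1$ edges, so each $\hat C$ is sent into $D_\alpha$. Every variable of $q_2$ is connected through atoms to some $\hat C$, so all of $q_2$ is matched in $D_\alpha$. By Claim 13, $\alpha$ extends to an assignment satisfying $\varphi$. Thus $\Phi$ is true. ∎

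This completes the proof of Theorem 3.

## 7 Size of the Rewriting

*Proof of Proposition 4.* The query
$$p\;=\;\Bigl(x\xrightarrow{a^{2^n}}y\Bigr)\ \vee\ \bigwedge_{i=1}^n\Bigl(x_{i-1}\xrightarrow{b}x_i\ \wedge\ x_i\xrightarrow{a^*}y_i\ \wedge\ y_i\xrightarrow{c}z_i\Bigr)$$
has size $4n+1$. If some $a^*$ is matched by a path of length at least $2^n$, the first disjunct holds. So $p\equiv p(2^n)$, and $p$ is bounded.

Let $G$ be the expansion of the second disjunct that chooses $a^{2^n-1}$ for each star. It is a comb, with a spine labelled $b^n$ and $n$ teeth labelled $a^{2^n-1}c$. The first disjunct fails in $G$. The second has exactly one match, and that match uses every edge. Hence deleting any edge of $G$ falsifies $p$.

Let $p'\in$ UCRPQ(SSF) be equivalent to $p$, and take a match of $p'$ in $G$. It too must use every edge. Each tooth has $2^n$ edges, so by Observation 2 the atoms whose paths use that tooth have total size at least $n$. A directed path uses edges of at most one tooth. Summing over the teeth, $p'$ has size at least $n^2$. ∎

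## 8 Conclusion

For UCRPQ(SSF, $\mathbf w^*$), boundedness amounts to the single containment $q^\#\subseteq q$. Both the $\Pi_2^p$ algorithm and the rewriting follow from this characterization.

**Free variables.** The upper bound and the rewriting also hold for queries with a tuple of free variables. Equip each database with a tuple of distinguished vertices, and require matches and homomorphisms to respect it. In an expansion, this tuple is given by the free variables. The maps in Claims 9 and 10 fix the variables of the expanded disjunct, so Section 5 applies unchanged. In Lemma 5, one also checks that $h$ respects the tuple.

**Stars of sets.** Claim 9 uses the fact that a long starred path reads a power of one known word, so that its two pieces fit into the stubs. This fails for an atom such as $(a+b)^*$. Our argument therefore does not address the question of FKMP about such atoms.
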